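# A weakening of asymptotically isometric ℓ¹ that implies failure of the fixed point property, with a converse for asymptotically additive WORTH* norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a property of real Banach spaces, called ATI for "asymptotically tail isometric". It is strictly weaker than containing an asymptotically isometric copy of ℓ¹, and we prove that it implies failure of the fixed point property for nonexpansive mappings. We prove the converse for closed subspaces of the dual $X$ of a separable space $Y$, provided the norm of $X$ is weak* asymptotically additive and has WORTH*. Such a space $X$ fails the fixed point property exactly when $\operatorname{dist}(f,Y)=\|f\|$ for some nonzero $f\in X^*$. We give a copy of ℓ¹ with ATI that has the fixed point property for affine nonexpansive mappings. A parallel construction shows that $X\oplus_p\mathbb R$ fails the fixed point property whenever $X$ contains $c_0$ and $1\le p<\infty$. Together with Barroso's renorming of $c_0$, this shows that adding one dimension can destroy the fixed point property.

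2010 *Mathematics Subject Classification:* 46B03; 46B20; 46B45; 47H09; 47H10

*Keywords:* nonexpansive mapping, fixed point property, renorming, asymptotically isometric copy of ℓ¹, direct sum

## 1. Preliminaries and Introduction

A map $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ throughout its domain. A Banach space has the fixed point property for nonexpansive mappings [fpp(ne)] if each nonexpansive self-map of a nonempty closed, bounded, convex subset has a fixed point.

Dowling and Lennard [12] proved that an asymptotically isometric (ai) copy of ℓ¹ rules out fpp(ne). Dowling, Johnson, Lennard and Turett [11] renormed ℓ¹ so as to exclude such copies, and Lin [17] showed that one of their norms has fpp(ne). It has since been natural to ask exactly which copies of ℓ¹ have fpp(ne).

On the positive side, Lin's argument was extended by Barrera-Cuevas and Japón [3], by Castillo-Santos et al. [7], and most recently by Domínguez Benavides, Japón and Lin [10]. These papers treat norms for which the triangle inequality is asymptotically sharp on distant vectors. Their general criteria are sufficient conditions. In [7, 10], the further hypothesis limits the growth of $\limsup_n\|u_n+tv\|$ for small $t$. Variable Lebesgue spaces are classified completely in [10].

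On the negative side, Das, Nezir and Güven [8] looked for other tests for the failure of fpp(ne). They introduced three properties, AAI1, AAI2 and AAI3, and showed that each is equivalent to containing an ai copy of ℓ¹.

We give a strictly weaker test, property ATI, and show that it is exact for a class of norms containing the usual norm of ℓ¹, Lin's norm and the model norms of [8]. Our results on ℓ¹ are the following.

* Every Banach space with ATI fails fpp(ne) (Theorem 4).
* Suppose that the dual $X$ of a separable space $Y$ is asymptotically additive and has WORTH* (Definition 3). Then a closed subspace of $X$ fails fpp(ne) if and only if it has ATI. For $X$ itself, this happens if and only if $\operatorname{dist}(f,Y)=\|f\|$ for some nonzero $f\in X^*$ (Theorem 6).
* In an asymptotically additive space with a boundedly complete 1-unconditional basis, the converse of the Dowling–Lennard theorem holds (Corollary 2).

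The proof of Theorem 4 has a counterpart for $c_0$. We show that a copy of $c_0$ fails fpp(ne) if it is uniformly convex in every direction or has Opial's property. We also show that $X\oplus_p\mathbb R$ fails fpp(ne) for every $X$ containing $c_0$ and every $p\in[1,\infty)$ (Theorem 7). For earlier obstructions in $c_0$, see [2, 4, 14]. Combined with Theorem 3 below, our result answers negatively the question whether fpp(ne) is preserved by direct 2-sums, recorded as open in [10]. By contrast, Wiśnicki [19] proved that the weak fixed point property survives strictly monotone sums with finite-dimensional spaces.

We now fix notation. All spaces are real. On ℓ¹, with unit vector basis $(e_n)$, let $P_k$ be the projection onto the first $k$ coordinates, with $P_0=0$, and let $Q_k=I-P_k$. Put
$$\sigma_k(a)=\sum_{n\le k}a_n,\qquad \sigma(a)=\sum_n a_n,\qquad \ell^1_0=\ker\sigma .$$
An approximate fixed point sequence (afps) for $T$ is a sequence $(y_n)$ with $\|Ty_n-y_n\|\to0$. If $T$ is nonexpansive, every nonempty closed, bounded, convex, $T$-invariant set contains one.

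**Definition 1.** A Banach space contains an *ai copy of ℓ¹* if it contains a sequence $(x_n)$ such that, for some null sequence $(\varepsilon_n)$ in $(0,1)$,
$$\sum_n(1-\varepsilon_n)|a_n|\le\Big\|\sum_n a_nx_n\Big\|\le\sum_n|a_n|\qquad(a\in\ell^1).$$

**Theorem 1** [12]. *A Banach space containing an ai copy of ℓ¹ fails fpp(ne), and the fixed point free map can be chosen affine.*

The next statement is the form of James's theorem [15] given in [13].

**Theorem 2.** *A space isomorphic to $c_0$ contains a sequence $(v_n)$ such that, for some $\varepsilon_k\downarrow0$ in $(0,1/2]$,*
$$(1-\varepsilon_k)\sup_{n\ge k}|a_n|\le\Big\|\sum_{n\ge k}a_nv_n\Big\|\le(1+\varepsilon_k)\sup_{n\ge k}|a_n|\qquad(a\in c_0,\ k\ge1).$$

The following result, from a recent preprint of Barroso, is used only in Corollary 3.

**Theorem 3** [5]. *There is an equivalent norm on $c_0$ with fpp(ne).*

## 2. An Asymptotically Tail Isometric Property

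For $a\in\ell^1$ and $k\ge1$, let $M_ka=\sigma_k(a)e_k+Q_ka$. This operator merges the first $k$ coordinates into one. The quantity
$$\|M_ka\|_1=\Big|\sum_{n\le k}a_n\Big|+\sum_{n>k}|a_n|$$
is nonincreasing in $k$ and equals $\|a\|_1$ for $k=1$.

**Definition 2.** A Banach space has *property ATI* if it contains a sequence $(x_n)$ such that, for some null sequence $(\varepsilon_n)$ in $(0,1)$,
$$\sup_k\,(1-\varepsilon_k)\|M_ka\|_1\le\Big\|\sum_n a_nx_n\Big\|\le\sum_n(1+\varepsilon_n)|a_n|\tag{2.1}$$
for every finitely supported $a$ with $\sigma(a)=0$.

Such a sequence is bounded, so (2.1) extends to all $a\in\ell^1_0$. An ai copy of ℓ¹ gives ATI: divide $x_n$ by $1-\varepsilon_n$ and discard finitely many terms.

In the next definition and in Sections 2.2 and 2.3, $X$ is the dual of a separable Banach space $Y$, with any equivalent norm. The norm need not be a dual norm. We regard $Y$ as a subspace of $X^*$.

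**Definition 3.** The space $X$ is (weak*) *asymptotically additive* if
$$\limsup_m\limsup_n\|u_m+v_n\|=\alpha+\beta$$
whenever $(u_n)$ and $(v_n)$ are weak* null, $\|u_n\|\to\alpha$ and $\|v_n\|\to\beta$. It has WORTH* if
$$\|x+u_n\|-\|x-u_n\|\to0$$
for every $x\in X$ and every weak* null sequence $(u_n)$.

The second condition is the weak* form of a property of Sims [18]. The first holds for the sequentially separating norms of [3] on spaces with a boundedly complete basis.

### 2.1. *Property ATI implies the failure of fpp(ne)*

If the operators $M_k$ were contractive for the norm in (2.1), then $\sum_k2^{-k}M_k$ would give a fixed point free affine nonexpansive map. This is the mechanism used for $c_0$ in [2, 4]. Here their norms only tend to $1$, a situation akin to the cascading nonexpansive maps of Lennard and Nezir [16]. We correct the error with one extra real variable, which determines both the operator applied and the amount of damping.

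**Theorem 4.** *Every Banach space with property ATI fails fpp(ne).*

*Proof.* Put $h(t)=t^2/64$ and define
$$t_1=\tfrac12,\qquad \Lambda_k=\frac{2^{k+4}}{h(t_k)},\qquad t_{k+1}=t_ke^{-\Lambda_k}.$$
Then $t_k\le2^{-k}$. In (2.1), we may replace $\varepsilon_n$ by $\sup_{j\ge n}\varepsilon_j$ and pass to a subsequence. So we assume that $(\varepsilon_k)$ is nonincreasing and that $2\varepsilon_k\le h(t_{k+1})$.

Define
$$Ja=\sum_n a_nx_{3n},\qquad z=\sum_{l\ge1}2^{-l-2}(x_{3l+1}-x_{3l+2}).$$
The upper estimate in (2.1) gives $\|z\|\le1$ and
$$\|Jb\|\le(1+\varepsilon_k)\|b\|_1\le2\|b\|_1\qquad(b\in\ell^1_0\text{ supported in }[k,\infty)).\tag{2.2}$$
Apply the lower estimate with index $3k$. The pairs of coefficients of $z$ with $l<k$ cancel, and we obtain
$$\|Jb+sz\|\ge(1-\varepsilon_k)\big(\|M_kb\|_1+2^{-k}|s|\big)\qquad(b\in\ell^1_0,\ s\in\mathbb R).\tag{2.3}$$

Let $K$ be the set of pairs $(a,t)\in\ell^1\times\mathbb R$ such that
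$$a\ge0,\qquad\sigma(a)=1,\qquad h(t_j)\sigma_j(a)\le t\le t_1\quad\text{for all }j.$$
It is closed, bounded and convex, and it contains $(e_1,t_1)$. Moreover, $t>0$ on $K$. By (2.2) and (2.3) with $k=1$, the affine map $(a,t)\mapsto Ja+tz$ is bi-Lipschitz on $K$. We may therefore identify $K$ with a closed, bounded, convex subset of our space.

Let $S$ be the right shift on ℓ¹. For $t\in[t_{k+1},t_k]$, put
$$\theta(t)=\frac{\log(t_k/t)}{\Lambda_k},\qquad U_t=S\big((1-\theta(t))M_k+\theta(t)M_{k+1}\big).$$
The two definitions of $U_t$ at a common endpoint agree. Define
$$T(a,t)=\Big((1-h(t))U_ta+h(t)e_1,\ h(t)\Big).$$

Let $(a,t)\in K$ with $t\in[t_{k+1},t_k]$, and let $b$ be the first component of $T(a,t)$. Then $b\ge0$ and $\sigma(b)=1$. Since $U_ta$ is supported in $[k+1,\infty)$, we have $\sigma_j(b)=h(t)$ for $j\le k$. For $j>k$, we have $h(t_j)\le h(t)$. In both cases $h(t_j)\sigma_j(b)\le h(t)$, so $T(K)\subset K$. There is no fixed point, because $h(t)<t$ on $K$.

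It remains to prove nonexpansiveness. Any segment in $K$ splits into finitely many segments, on each of which $t$ stays in one interval $[t_{k+1},t_k]$. Thus it suffices to compare $(a,t)$ and $(a',t')$ with $t_{k+1}\le t'\le t\le t_k$. The first components of their images differ by $b_1+b_2+b_3$, where
$$b_1=(1-h(t))U_t(a-a'),\qquad b_2=(1-h(t))(U_t-U_{t'})a',$$
$$b_3=(h(t')-h(t))(U_{t'}a'-e_1).$$
All three vectors belong to $\ell^1_0$. Since $h(t)\ge2\varepsilon_k$, (2.2) gives
$$\|Jb_1\|\le(1-2\varepsilon_k)(1+\varepsilon_k)\|M_k(a-a')\|_1\le(1-\varepsilon_k)\|M_k(a-a')\|_1.$$
Next, $(M_k-M_{k+1})a'=\sigma_k(a')(e_k-e_{k+1})$ and $\sigma_k(a')\le t'/h(t_k)$. Hence
$$\|Jb_2\|\le\frac{4t'\log(t/t')}{h(t_k)\Lambda_k}\le2^{-k-2}(t-t').$$
Finally,
$$\|Jb_3\|+|h(t)-h(t')|\,\|z\|\le5\,|h(t)-h(t')|\le2^{-k-2}(t-t').$$
The distance between the images is therefore at most
$$(1-\varepsilon_k)\|M_k(a-a')\|_1+2^{-k-1}(t-t').$$
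By (2.3), this does not exceed $\|J(a-a')+(t-t')z\|$. □

### 2.2. *A functional forced by a fixed point free map*

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. We repeatedly use the fact that countably many scalar limits along $\mathcal U$ can be realized as ordinary limits along a single subsequence.

**Lemma 1.** *Let $X$ be asymptotically additive, and let $(u_n)$ and $(v_n)$ be bounded sequences tending weak\* to $0$ along $\mathcal U$. Then, for every $x\in X$,*
$$\lim_{m,\mathcal U}\lim_{n,\mathcal U}\|x+u_m+v_n\|\ge\lim_{\mathcal U}\|u_m\|+\lim_{\mathcal U}\|v_n\|.$$

*Proof.* Call the left side $L$ and the right side $R$. Since $Y$ is separable, we can pass to weak* null subsequences along which these limits, and the iterated limit of $\|u_m+v_n\|$, are ordinary limits. The last limit equals $R$ by asymptotic additivity. If $n(m)$ increases fast enough, then $w_m=u_m+v_{n(m)}$ is weak* null, $\|w_m\|\to R$ and $\|x+w_m\|\to L$. Applying asymptotic additivity again,
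$$2R=\limsup_m\limsup_n\|(x+w_m)-(x+w_n)\|\le2L.\qquad□$$

As in Lin's proof [17], we consider the distance from an afps to its weak* limit. Its infimum need not be attained. We use the perturbation scheme of Borwein and Preiss [6], with perturbations built from convex functions that $T$ does not increase.

**Theorem 5.** *Let $X$ be asymptotically additive, and let $W$ be a closed subspace failing fpp(ne). Then there are $f\in X^*$ and a weak\* null sequence $(u_n)$ such that all differences $u_n-u_m$ lie in $W$ and*
$$\|f\|=\lim_n\|u_n\|=\lim_nf(u_n)=1.\tag{2.4}$$
*They can be chosen so that, in addition,*
$$\liminf_n\|v-u_n\|\ge1+f(v)\qquad(v\in\operatorname{span}\{u_m:m\ge1\}).\tag{2.5}$$

*Proof.* Let $T$ be a fixed point free nonexpansive self-map of a nonempty closed, bounded, convex set $C\subset W$. Put $d=\operatorname{diam}C$, and let $\mathcal A$ be the set of all afps in $C$. For $y=(y_n)\in\mathcal A$, let $q(y)$ be its weak* limit along $\mathcal U$, and put
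$$c(y)=\lim_{\mathcal U}\|y_n-q(y)\|,\qquad \varphi_y(x)=\lim_{\mathcal U}\|x-y_n\|\quad(x\in X).$$
We have $c(y)>0$, since otherwise $q(y)$ would be a fixed point in $C$. The function $\varphi_y$ is convex and 1-Lipschitz, and $\varphi_y(Tx)\le\varphi_y(x)$ on $C$.

For a bounded function $F$ on $C$ and $z\in\mathcal A$, write $F[z]=\lim_{\mathcal U}F(z_m)$. Put
$$V(y,z)=\varphi_y[z]-c(y)-c(z).$$
By Lemma 1 and the triangle inequality,
$$0\le V(y,z)\le d,\qquad V(y,y)=0.\tag{2.6}$$

*Step 1: a perturbed minimum.* Let $\theta_i=2^{-i-1}$, so that $\sum_{i\ge1}\theta_i=1/2$. Define inductively
$$E_k(z)=c(z)+\sum_{i<k}\theta_iV(y^i,z),\qquad \mu_k=\inf_{\mathcal A}E_k,$$
and choose $y^k\in\mathcal A$ with $E_k(y^k)\le\mu_k+4^{-k}$. By (2.6),
$$\mu_k\le\mu_{k+1}\le E_{k+1}(y^k)=E_k(y^k)\le\mu_k+4^{-k}.$$
Thus $\mu_k$ increases to a limit $\mu$, and $\mu-\mu_k\le\frac43\,4^{-k}$. For $l>k$,
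$$\theta_kV(y^k,y^l)\le E_l(y^l)-E_k(y^l)\le\mu+4^{-l}-\mu_k\le2\cdot4^{-k}.$$
Consequently,
$$V(y^k,y^l)\le2^{2-k}\qquad(l>k).\tag{2.7}$$

Choose a term $y_l$ of the sequence $y^l$ such that
$$\|Ty_l-y_l\|\le1/l,\qquad|\varphi_{y^i}(y_l)-\varphi_{y^i}[y^l]|\le1/l\quad(i\le l).$$
Then $y=(y_l)\in\mathcal A$, and $\varphi_{y^i}[y]=\lim_{l,\mathcal U}\varphi_{y^i}[y^l]$ for every $i$. By (2.6) and (2.7),
$$c(y^k)+c(y)\le\varphi_{y^k}[y]\le c(y^k)+\lim_{l,\mathcal U}c(y^l)+2^{2-k}.$$
Letting $k\to\infty$ gives $c(y)\le\lim_{l,\mathcal U}c(y^l)$.

Define
$$\Phi(x)=\sum_i\theta_i\big(\varphi_{y^i}(x)-c(y^i)\big)\qquad(x\in C).$$
The series converges uniformly. Hence $\Phi$ is convex and continuous, $\Phi\circ T\le\Phi$, and $\Phi[y]=\lim_{l,\mathcal U}\Phi[y^l]$. For every $z\in\mathcal A$,
$$E(z):=\tfrac12c(z)+\Phi[z]=\sup_kE_k(z)\ge\mu.$$
On the other hand, $E(y^l)\le E_l(y^l)+d\sum_{i\ge l}\theta_i$, and the right side tends to $\mu$. Therefore $E(y)\le\lim_{l,\mathcal U}E(y^l)\le\mu$, and so $E(y)=\mu$.

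*Step 2: an exact inequality on $C$.* Write $c=c(y)$ and $q=q(y)$. For $x\in C$, the set
$$\{x'\in C:(\varphi_y+2\Phi)(x')\le(\varphi_y+2\Phi)(x)\}$$
is nonempty, closed, convex and $T$-invariant. It contains an afps $z$, and (2.6) gives
$$\varphi_y(x)+2\Phi(x)\ge\varphi_y[z]+2\Phi[z]\ge c+2E(z)\ge c+2\mu.$$
Thus the concave function $G=c+2\mu-2\Phi$ satisfies $G\le\varphi_y$ on $C$. Since $E(y)=\mu$, we also have $G[y]=2c=\varphi_y[y]$.

*Step 3: separation.* In $X\times\mathbb R$, separate the open convex set $\{(x,r):r>\varphi_y(x)\}$ from the convex set $\{(x,r):x\in C,\ r\le G(x)\}$. The separating hyperplane is not vertical, since $\varphi_y$ is finite everywhere. We obtain a continuous affine function $A$ with $G\le A$ on $C$ and $A\le\varphi_y$ on $X$.

Let $f$ be its linear part. Then $\|f\|\le1$, $A[y]=2c$ and $A(q)\le\varphi_y(q)=c$. Hence
$$c\ge\lim_{\mathcal U}f(y_n-q)=2c-A(q)\ge c.$$
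It follows that $A(q)=c$ and $\|f\|=1$. Put $u_n=(y_n-q)/c$. Then (2.4) holds along $\mathcal U$, and for all $v\in X$,
$$\lim_{\mathcal U}\|v-u_n\|=\frac{\varphi_y(q+cv)}{c}\ge\frac{A(q+cv)}c=1+f(v).$$
Since $Y$ and the span of $(u_n)$ are separable, a subsequence has all the required properties. □

### 2.3. *The characterization*

**Lemma 2.** *Let $X$ have WORTH\*, and let $W$ be a closed subspace. Suppose that $f\in X^*$ and a weak\* null sequence $(u_n)$ satisfy (2.4), and that all differences $u_n-u_m$ lie in $W$. Then $W$ has ATI.*

*Proof.* We may assume that $f(u_n)=1$ for all $n$. Indeed, if $f(u_n)$ is not constant, choose $w\in W$ with $f(w)=1$ and replace $u_n$ by $u_n+(1-f(u_n))w$. We may also assume that $1\le\|u_n\|<2$.

A weak* null sequence bounded away from $0$ has a basic subsequence [1, Section 1.5]. So we may assume that $(u_n)$ is basic, and that $\sum_n|u_n(y)|<\infty$ for each $y$ in a countable dense subset of $Y$. The coefficient functionals are uniformly bounded. Hence every bounded sequence $w_j\in\operatorname{span}\{u_n:n\ge j\}$ is weak* null.

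For each $m$ and $\delta>0$ there is $m'>m$ such that
$$\|v-w\|\le(1+\delta)\|v+w\|\qquad\big(v\in\operatorname{span}_{n\le m}u_n,\ \ w\in\operatorname{span}_{n\ge m'}u_n\big).\tag{2.8}$$
Otherwise, we could choose counterexamples $v_j,w_j$ for $m'=j$ with $\|v_j+w_j\|=1$. Both sequences are bounded because $(u_n)$ is basic. A subsequence of $(v_j)$ converges in norm and $(w_j)$ is weak* null, contradicting WORTH*.

After passing to a subsequence, (2.8) holds for every $m$ with $m'=m+1$ and $\delta=2^{-m}$. Fix $k$ and a finitely supported $a$. Choose $\xi\in\{-1,1\}$ with $\xi\sigma_k(a)=|\sigma_k(a)|$. By changing, where necessary, the signs of the tails after positions $k,k+1,\dots$, we transform $\sum_n a_nu_n$ into
$$\sum_{n\le k}a_nu_n+\xi\sum_{n>k}|a_n|u_n.$$
The norm grows by a factor of at most $\prod_{m\ge k}(1+2^{-m})\le\exp(2^{1-k})$. Applying $\xi f$ gives
$$\exp(-2^{1-k})\,\|M_ka\|_1\le\Big\|\sum_na_nu_n\Big\|\le\sum_n\|u_n\|\,|a_n|.$$
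Thus the vectors $x_n=u_n-u_1\in W$ satisfy (2.1). □

For $f\in X^*$, we have
$$\operatorname{dist}(f,Y)=\max\big\{\limsup_nf(u_n):\ \|u_n\|\le1,\ (u_n)\text{ weak* null}\big\}.\tag{2.9}$$
The inequality "$\ge$" is immediate. For the other, choose $F$ in the unit ball of $X^{**}$ that vanishes on $Y$ and satisfies $F(f)=\operatorname{dist}(f,Y)$. Goldstine's theorem, applied to $f$ and a dense sequence in $Y$, provides the required $(u_n)$.

**Theorem 6.** *Let $X$ be the dual of a separable space $Y$, with an equivalent norm that is asymptotically additive and has WORTH\*. Then a closed subspace of $X$ fails fpp(ne) if and only if it has ATI. Moreover, the following are equivalent:*

1. *$X$ fails fpp(ne);*
2. *$X$ has ATI;*
3. *$\operatorname{dist}(f,Y)=\|f\|$ for some nonzero $f\in X^*$.*

*The implication (1)⇒(3) does not require WORTH\*.*

*Proof.* The first assertion follows from Theorems 4 and 5 and Lemma 2. Theorem 5 and (2.9) give (1)⇒(3). If (3) holds, normalize $f$ and use (2.9) to obtain a weak* null sequence satisfying (2.4). Lemma 2 then gives (2). □

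**Corollary 1.** *Let $\|\cdot\|$ be an equivalent norm on $\ell^1=c_0^*$ such that, for some null sequence $(\varepsilon_k)$,*
$$(1-\varepsilon_k)\|x\|_1\le\|x\|\le(1+\varepsilon_k)\|x\|_1\quad\text{whenever }P_kx=0.\tag{2.10}$$
*If this norm fails fpp(ne), its dual unit ball contains some $f\in\ell^\infty$ with $\limsup_n|f_n|=1$. The converse holds if the norm has WORTH\*.*

*Proof.* By (2.10), $\|u_n\|-\|u_n\|_1\to0$ for weak* null sequences. So the norm is asymptotically additive, and (2.9) becomes $\operatorname{dist}(f,c_0)=\limsup_n|f_n|$. Apply Theorem 6. □

**Corollary 2.** *Let $X$ have a boundedly complete 1-unconditional basis and be asymptotically additive for the associated weak\* topology. Then a closed subspace of $X$ fails fpp(ne) if and only if it contains an ai copy of ℓ¹.*

*Proof.* One direction is Theorem 1. For the other, take $f$ and $(u_n)$ from Theorem 5. After passing to a subsequence, there are disjoint blocks $b_n$ with $\|u_n-b_n\|\to0$. By unconditionality,
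$$\Big\|\sum_na_nb_n\Big\|=\Big\|\sum_n|a_n|b_n\Big\|\ge\sum_n|a_n|f(b_n).$$
Hence $\|\sum_n a_nu_n\|\ge\sum_n\rho_n|a_n|$, where $\rho_n=f(b_n)-\|u_n-b_n\|\to1$. For large $n$, the normalized differences $u_{2n}-u_{2n+1}$ form an ai ℓ¹ sequence in the subspace. □

The model norms of [8] are lattice norms. Corollary 2 shows that an asymptotically additive model giving a new obstruction has to be conditional, as (2.1) is.

### 2.4. *Spaces containing $c_0$*

A space is *uniformly convex in every direction* (UCED) if
$$\lim_n\|w_n\|=\lim_n\|w_n+u\|=\lim_n\|w_n+u/2\|=1$$
implies $u=0$; see [9] for equivalent forms. It has *Opial's property* if $\liminf_n\|w_n+u\|>\liminf_n\|w_n\|$ whenever $u\ne0$ and $(w_n)$ is weakly null. If $\psi$ is an absolute norm on $\mathbb R^2$ with $\psi(1,0)=\psi(0,1)=1$, then $X\oplus_\psi\mathbb R$ carries the norm $\psi(\|x\|,|s|)$.

**Lemma 3.** *A space isomorphic to $c_0$ contains a sequence $(x_n)_{n\ge0}$ such that, for some $\beta_k\downarrow0$ with $\beta_0\le1$ and all $a\in c_0$,*
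$$\sup_n|a_n|\le\Big\|\sum_{n\ge0}a_nx_n\Big\|,\qquad\Big\|\sum_{n\ge k}a_nx_n\Big\|\le(1+\beta_k)\sup_{n\ge k}|a_n|.$$

*Proof.* Take $(v_n)$ from Theorem 2. For $m\ge k$, extend the $m$th coefficient functional of the closed span of $(v_n)_{n\ge k}$ to a functional $f_{k,m}$ of norm at most $(1-\varepsilon_k)^{-1}$. By compactness in $\mathbb R^{k-1}$, there are $m'>m\ge k$ with
$$\sum_{n<k}|(f_{k,m}-f_{k,m'})(v_n)|\le\varepsilon_k.$$
Choose such triples successively, with $k_j\le m_j<m_j'<k_{j+1}$.

Let $u=\sum_ja_j(v_{m_j}-v_{m_j'})$. Then $\sup_j|a_j|\le2\|u\|$. Applying $(f_{k_j,m_j}-f_{k_j,m_j'})/2$ to $u$ gives $|a_j|\le\rho_j\|u\|$, where $\rho_j=(1-\varepsilon_{k_j})^{-1}+\varepsilon_{k_j}\downarrow1$. Put $x_j=\rho_j(v_{m_j}-v_{m_j'})$ and discard finitely many terms. □

**Theorem 7.** *Let $X$ be a Banach space with a subspace $Z$ isomorphic to $c_0$.*

(a) *If $Z$ is UCED or has Opial's property, then $X$ fails fpp(ne).*

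(b) *If $\psi(1,\theta)>1$ for every $\theta>0$, then $X\oplus_\psi\mathbb R$ fails fpp(ne). In particular, $X\oplus_p\mathbb R$ fails fpp(ne) for $1\le p<\infty$.*

*Proof.* Take $(x_n)_{n\ge0}$ in $Z$ from Lemma 3. Put $z=x_0$ in (a) and $z=(0,1)$ in (b). In both cases $\|z\|\le2$ and
$$\max\{|s|,\sup_{n\ge1}|a_n|\}\le\Big\|sz+\sum_{n\ge1}a_nx_n\Big\|.\tag{2.11}$$
For $w=\sum_{n\ge1} a_nx_n$, write $|w|_\infty=\sup_n|a_n|$.

*Step 1: the effect of $z$ on the norm.* We claim that for every $m$ and $\theta>0$ there are $\delta>0$ and $m'>m$ such that
$$\|sz+v+w\|\ge(1+\delta)|w|_\infty\tag{2.12}$$
whenever $v\in\operatorname{span}\{x_1,\dots,x_m\}$, $w\in\overline{\operatorname{span}}\{x_n:n\ge m'\}$ and $|s|\ge\theta|w|_\infty$.

In (b), take $1+\delta=\psi(1,\theta)$. In (a), failure of the claim gives $w_j\in\overline{\operatorname{span}}\{x_n:n\ge j\}$ and $u_j=s_jz+v_j$ with
$$|w_j|_\infty=1,\qquad|s_j|\ge\theta,\qquad\|u_j+w_j\|\le1+1/j.$$
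The $u_j$ are bounded and lie in a finite-dimensional space, so we may assume that $u_j\to u\ne0$. Then $(w_j)$ is weakly null. By Lemma 3, (2.11) and convexity, each of $\|w_j\|$, $\|w_j+u\|$ and $\|w_j+u/2\|$ tends to $1$. This contradicts either hypothesis in (a).

*Step 2: parameters.* We choose integers $n_1<n_2<\cdots$ and positive numbers $g_k,\eta_k$, writing $t_k=g_k^2$ and $y_k=x_{n_k}$. Start with $n_1=1$, $g_1=1$, $g_2=1/2$ and $\eta_0=1$.

At stage $k\ge1$, take $\delta$ and $m'$ from Step 1 for $m=n_k$ and $\theta=t_{k+1}/4$. Choose $\eta_k$ so small that
$$\frac{2\eta_k}{t_{k+1}}\le\eta_{k-1},\qquad\frac1{1+\delta}+\frac{2\eta_k}{t_{k+1}}\le1-\frac{\eta_k}2.$$
Then choose $n_{k+1}\ge m'$ with $\beta_{n_{k+1}}\le\eta_k/4$, and put $g_{k+2}=t_{k+1}\eta_k/16$. The sequences $(g_k)$ and $(\eta_k)$ decrease to $0$, and $t_{k+1}\le t_k/2$.

For $u=sz+\sum_ib_iy_i$, we have
$$(1-\eta_k)|b_l|+\frac{2\eta_k}{t_{k+1}}|s|\le\Big(1-\frac{\eta_k}2\Big)\|u\|\qquad(l>k).\tag{2.13}$$
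Indeed, put $B=\sup_{l>k}|b_l|$. If $|s|\le t_{k+1}B/4$, the left side is at most $(1-\eta_k/2)B$, and $B\le\|u\|$. Otherwise (2.12) gives $B\le\|u\|/(1+\delta)$, and we use $|s|\le\|u\|$ and the choice of $\eta_k$.

*Step 3: the map.* Let
$$K=\{(a,t)\in c_0\times\mathbb R:\ 0\le a_i\le1,\ \ g_i(1-a_i)\le t\le1\text{ for all }i\}.$$
It contains $(0,1)$, and $t>0$ on $K$ because $a\in c_0$. Through $(a,t)\mapsto tz+\sum_ia_iy_i$, we regard $K$ as a closed, bounded, convex subset of our space.

For $r\in[0,1]$ and $t\in(0,1]$, put
$$D(r,t)=\sup_{j\ge1}\eta_j\Big(r-1+\frac{2t}{t_{j+1}}\Big).$$
The $j$th term is at most $\eta_{j-1}t$, so $D(r,t)\le t$. If $t\ge t_{k+1}$, the $k$th term is at least $\eta_k$ and all later terms are at most $\eta_k$. In that case $D(r,t)\ge\eta_k$ and
$$r-D(r,t)=\min_{j\le k}\Big[(1-\eta_j)r-\frac{2\eta_j}{t_{j+1}}\,t+\eta_j\Big].\tag{2.14}$$

Let $\kappa(r)=\max\{0,\min\{1,r\}\}$. Let $\tau$ be the piecewise linear function on $(0,1]$ with $\tau(t_k)=g_{k+2}$. Define $T(a,t)=(b,\tau(t))$, where
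$$b_1=b_2=1,\qquad b_{l+2}=\kappa\big(a_l-D(a_l,t)+2g_l\big)\quad(l\ge1).$$

Suppose that $t\in[t_{k+1},t_k]$. Since $D(a_l,t)\ge\eta_k$, the sequence $b$ is eventually zero. For $l\le k$, we have $1-a_l\le t/g_l\le g_l$ and $D(a_l,t)\le t\le g_l$. Hence
$$b_i=1\qquad(i\le k+2).\tag{2.15}$$
For $i\ge k+3$, we have $g_i\le g_{k+3}\le\tau(t)$. Also $\tau(t)\le g_{k+2}<t_{k+1}\le t$. Thus $T$ maps $K$ into itself and has no fixed point.

*Step 4: nonexpansiveness.* As in Theorem 4, it suffices to compare $(a,t)$ and $(a',t')$ with $t,t'\in[t_{k+1},t_k]$. Let $u$ be their difference, and let $b,b'$ be the first components of their images.

By (2.15), $b-b'$ is supported in $[k+3,\infty)$. By (2.14) and the inequalities (2.13) for the indices $j\le k$, each coordinate of $b-b'$ has modulus at most $(1-\eta_k/2)\|u\|$. The slope of $\tau$ on $[t_{k+1},t_k]$ is at most $2g_{k+2}/t_k\le\eta_k/8$. Since $|t-t'|\le\|u\|$, the distance between the images is at most
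$$\Big(1+\frac{\eta_k}4\Big)\Big(1-\frac{\eta_k}2\Big)\|u\|+\frac{\eta_k}8\|z\|\,\|u\|\le\|u\|.\qquad□$$

**Corollary 3.** *There is a Banach space $X$ with fpp(ne) such that $X\oplus_pF$ fails fpp(ne) for every nonzero Banach space $F$ and every $p\in[1,\infty)$.*

*Proof.* Take $X$ from Theorem 3. The space $X\oplus_pF$ contains $X\oplus_p\mathbb R$ isometrically, so Theorem 7(b) applies. □

### 2.5. *Some Remarks and Examples*

Fix $0<\gamma_0<\gamma_1<\cdots$ with $\gamma_k\to1$, and let $\lambda(x)=\sup_{k\ge0}\gamma_k\|Q_kx\|_1$ be the norm of [11, 17].

*Example 1.* For a seminorm $p\le\|\cdot\|_1$ on ℓ¹, put
$$N_p(x)=\sup_{k\ge0}\big[p(P_kx)+\gamma_k\|Q_kx\|_1\big].$$
Then $(\ell^1,N_p)$ fails fpp(ne) if and only if some $f\in\ell^\infty$ with $\limsup_n|f_n|=1$ satisfies $f\le p$ on ℓ¹.

*Proof.* Since $\lambda\le N_p\le\|\cdot\|_1$, condition (2.10) holds. If $(w_n)$ is weak* null and $\|w_n\|_1\to c$, then
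$$\lim_nN_p(v+w_n)=\Psi_p(v,c):=\sup_{k\ge0}\big[p(P_kv)+\gamma_k(\|Q_kv\|_1+c)\big].\tag{2.16}$$
Indeed, each fixed term in the supremum defining $N_p(v+w_n)$ converges to the corresponding term on the right. The terms with $k\ge m$ are at most $p(v)+2\|Q_mv\|_1+\|w_n\|_1$, while $\Psi_p(v,c)\ge p(v)+c$.

Formula (2.16) gives WORTH*. Since every $\gamma_k$ is less than $1$, the same estimates give
$$\lim_{c\to\infty}\big(\Psi_p(v,c)-c\big)=p(v).\tag{2.17}$$

Suppose that $\limsup_n|f_n|=1$ and $f\le N_p$. Testing $f$ on suitable vectors $v\pm ce_n$ yields $f(v)+c\le\Psi_p(v,c)$, so $f\le p$ by (2.17). Conversely, $p\le N_p$. The assertion now follows from Corollary 1. □

The choice $p=0$ gives $N_p=\lambda$ and recovers Lin's theorem. It also shows that $\lambda$ dominates no $f$ with $\limsup_n|f_n|=1$, so $N_\lambda$ has fpp(ne) as well. For this norm, $\lim_nN_\lambda(e_n+te_k)\ge1+\gamma_{k-1}t$ when $t\ge0$. Thus fpp(ne) can hold even when the growth rate considered in [7, 10] approaches the largest value that the triangle inequality permits.

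*Example 2.* Let $p=\max\{|\sigma|,\lambda\}$ and $H=(\ell^1_0,N_p)$, a space isomorphic to ℓ¹. Then $H$ has ATI, and hence fails fpp(ne). Nevertheless, it has the fixed point property for affine nonexpansive maps. In particular, by Theorem 1, it contains no ai copy of ℓ¹.

*Proof.* We have $\gamma_k\|M_ka\|_1\le N_p(a)\le\|a\|_1$. So the vectors $x_n=e_n-e_1$ satisfy (2.1).

Suppose that $T$ is an affine nonexpansive self-map, without fixed points, of a nonempty closed, bounded, convex set $C\subset H$. Choose an afps $(y_n)$ converging weak* to some $q$, with $\|y_n-q\|_1\to c>0$. Choose $n(j)\to\infty$ such that $\|y_j-y_{n(j)}\|_1\to2c$.

For $x,x'\in C$ and $r>0$, apply nonexpansiveness to $(x+ry_j)/(1+r)$ and $(x'+ry_{n(j)})/(1+r)$. Since $T$ is affine, (2.16) gives
$$\Psi_p(Tx-Tx',2rc)\le\Psi_p(x-x',2rc).$$
Letting $r\to\infty$ and using (2.17), we get $p(Tx-Tx')\le p(x-x')$. But $p=\lambda$ on $\ell^1_0$. So $T$ is $\lambda$-nonexpansive and has a fixed point, a contradiction. □

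Thus ATI is strictly weaker than the properties of [8], and the map in Theorem 4 cannot always be chosen affine.

*Remark 1.* WORTH* cannot be omitted from (3)⇒(1) in Theorem 6. The norm $\max\{|\sigma|,\lambda\}$ on ℓ¹ satisfies (2.10), and $f=\sigma$ satisfies (3). We show that this norm has fpp(ne).

Otherwise, take $f$ and $(u_n)$ from Theorem 5, and pass to a subsequence with $\sigma(u_n)\to s\in[-1,1]$. Take $v=u_m$ with $m$ so large that $f(v)>0$ and $s\,\sigma(v)\ge0$. For small $t>0$, we have $|t\sigma(v)-s|\le1$. Also $\lim_n\lambda(tv-u_n)=1+o(t)$, by (2.16) and (2.17) with $p=0$. Applied to $tv$, (2.5) gives $1+tf(v)\le1+o(t)$, a contradiction.

*Remark 2.* The converse of Theorem 4 has been proved here only under the hypotheses of Theorem 6. We do not know whether every renorming of ℓ¹ that fails fpp(ne) has ATI. We also do not know whether asymptotic additivity can be removed from Corollary 2.
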